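# Sharp Constants in Nonparametric Iterative Machine Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric iterative machine teaching, a greedy teacher shows the example on which a kernel learner errs most, while a random teacher samples examples independently. We ask by what factor greed reduces the iterative teaching dimension (ITD), and answer for the Gaussian kernel on an interval with the square loss. For every target whose expansion tails decay at most geometrically, and for a density-one set of accuracies, the asymptotic gain over uniform sampling is $8/\pi$ up to a factor $(1-\eta/2)^{\pm1}$, where $\eta$ is the learning rate. The constant depends on neither the target nor the bandwidth. We also give one explicit sequence of inputs, independent of the target and of $\eta$, whose gain is exactly $16/(\pi(2-\eta))$. It is at least as fast as the greedy teacher, and no teaching sequence beats it by a constant factor at all small accuracies. Finally, for small $\eta$ the greedy examples approximately follow the arcsine law, and the greedy ratio averages about $1/2$ rather than tending to $1$.

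## 1 Introduction

Machine teaching seeks short sequences of examples that lead a learner to a known target. In its iterative form (Liu et al., 2017), the learner takes one gradient step per example, and the number of steps needed is the *iterative teaching dimension*.

Zhang et al. (2023) carry this problem to a reproducing kernel Hilbert space (RKHS). They propose Random Functional Teaching (RFT) and Greedy Functional Teaching (GFT), and compare them through upper bounds involving a *greedy ratio*, which they expect to approach $1$. These bounds leave the actual gain undetermined. It matters because GFT must track the learner and solve a global maximization at every step. We therefore ask: *on a given target, how many random examples is one greedy example worth?*

For the Gaussian kernel used in their experiments, in one dimension, the answer is about $8/\pi\approx2.55$. The learner turns out to acquire one polynomial degree at a time. Under GFT, the speed at degree $n$ is set by the least uniform norm of a weighted monic polynomial, and under RFT by the least $L_2$ norm. The squared ratio of these norms tends to $8/\pi$. The difficulty is to justify this at a constant learning rate, where each greedy step changes the residual by a fixed fraction of its uniform norm. Our contributions are as follows.

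- We derive asymptotic ITD formulas for individual targets (Theorems 4 and 5). Against sampling from $\mu$, GFT gains $2e^{\mathrm{KL}(\nu\|\mu)}$ up to $(1-\eta/2)^{\pm1}$, where $\nu$ is the arcsine law.
- We propose Sweeping Functional Teaching (SFT), which never observes the learner. We find its exact constant for every $\eta\in(0,2)$ and prove that no single sequence improves it at all small accuracies (Theorem 6).
- We determine the greedy residual, the distribution of the greedy examples and the greedy ratio, up to $O(\sqrt\eta)$ (Theorem 7).

## 2 Related Work

**Machine teaching.** The closest work is Zhang et al. (2023). Their greedy rule has since been applied to implicit neural representations and attention learners (Zhang et al., 2024; 2026). We know of no earlier determination of the asymptotic ratio of the two ITDs for an infinite-dimensional learner.

**Greedy and random selection.** Nutini et al. (2015) compare guaranteed rates of greedy and random coordinate descent, whose ratio lies between $1$ and the dimension. Tsipory et al. (2025) compare the two orderings in continual regression. With the square loss, GFT is matching pursuit with shrinkage, whose worst-case exponents are studied by Klusowski & Siegel (2023). RFT is noiseless stochastic gradient descent, whose exponents are found by Berthier et al. (2020). Our comparison needs leading constants for a fixed target, which these results do not provide.

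**Extremal polynomials.** We use Szegő's (1975) theorem on minimal $L_2$ norms. The function $\cos\Theta_n$ below is Bernstein's (1930) asymptotic form of a weighted Chebyshev polynomial. Spectra of very smooth kernels are studied by Widom (1964), and are linked to orthogonal polynomials in the flat limit by Barthelmé & Usevich (2021). Theorem 7 is a dynamical relative of Kadec's (1960) theorem on alternation points. The factor $2/(2-\eta)$ gained by sweeping is familiar from successive over-relaxation (Young, 1954).

## 3 Notations

Let $\mathcal X=[-1,1]$ and $K(x,y)=e^{-2b(x-y)^2}$ with $b>0$. By rescaling, this covers every interval and bandwidth. The RKHS is $\mathcal H$, with norm $\|\cdot\|$, and $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm. We write $x=\cos\theta$, so the arcsine law $\nu$ corresponds to uniform $\theta$. Put

$$w(x)=e^{-2bx^2},\quad d_n=\sqrt{b^n/n!},\quad \Lambda_n=4e^{-2b}d_n^2,\quad \Theta_n(\theta)=n\theta-b\sin2\theta .$$

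The functions $e_k=d_k(2x)^kw$ form an orthonormal basis of $\mathcal H$ (Steinwart & Christmann, 2008, §4.4). Let $\mathcal V_n=\operatorname{span}(e_0,\dots,e_n)$.

Set $g_0=w$ and $g_k=2d_kw\cos k\theta$ for $k\ge1$, and let $W_n$ be the closed span of $\{g_k\}_{k\ge n}$. The *$n$-th mode* $\phi_n$ is the unit vector in $W_n\ominus W_{n+1}$ with $\langle g_n,\phi_n\rangle>0$.

**Lemma 1 (Modes).** *The $g_k$ form a Riesz basis of $\mathcal H$, and the $\phi_n$ form an orthonormal basis. Moreover:*

*(a) $\|f\|_\infty\le Cd_n\|f\|$ on $W_n$, $\langle g_n,\phi_n\rangle\to1$, and $\|\phi_n-g_n\|_\infty=o(d_n)$.*

*(b) There are $v_n\in\mathcal H$ with $\|v_n-\phi_n\|\to0$ and $v_n=\sqrt{\Lambda_n}\,(\cos\Theta_n+o(1))$ uniformly on $\mathcal X$.*

All proofs are in the Appendix.

## 4 The Gain of Greedy Teaching

### 4.1 Teaching settings

Let $f^0,f^*\in\mathcal H$ be the initial and target models. At step $t$ the learner receives $(x_t,f^*(x_t))$ and takes a gradient step on $\frac12(f(x_t)-f^*(x_t))^2$, with a constant rate $\eta\in(0,2)$. Put $r_t=f^t-f^*$, $\ell_t=r_t(x_t)$ and $\chi=1-\eta/2$. Then

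$$r_{t+1}=r_t-\eta\ell_tK_{x_t},\qquad \|r_t\|^2-\|r_{t+1}\|^2=2\eta\chi\ell_t^2 .$$

Following the stopping rule of Zhang et al. (2023), we let $\mathrm{ITD}(\epsilon)=\min\{t:\|r_t\|<\epsilon\}$. We write $a_n=\langle r_0,\phi_n\rangle$ and $R_n^2=\sum_{k\ge n}a_k^2$.

### 4.2 Functional teaching algorithms

**Random Functional Teaching** draws the $x_t$ independently from a distribution $\mu$.

**Greedy Functional Teaching** takes any maximizer $x_t$ of $|r_t|$ on $\mathcal X$.

**Sweeping Functional Teaching** runs in stages. Fix an integer $n_0>2b$ and put

$$t_{n_0}=0,\qquad t_{n+1}=t_n+2n\left\lceil\frac1{2n\,d_nd_{n+1}}\right\rceil .$$

For $t_n\le t<t_{n+1}$, SFT teaches

$$x_t=\cos\theta,\qquad\text{where}\quad n\theta-b\sin2\theta=\pi(t-t_n).$$

It thus sweeps back and forth over $n+1$ points. The inputs depend only on the kernel, and the target enters only through the labels.

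### 4.3 Analysis of Iterative Teaching Dimension

**Assumption 2.** The sampling distribution is $d\mu=p\,d\nu$, with $\mathrm{KL}(\nu\|\mu)=-\int\log p\,d\nu<\infty$.

We assume this throughout and put $\rho=2e^{\mathrm{KL}(\nu\|\mu)}$. Uniform sampling has $p=\frac\pi2\sin\theta$, so $\rho=8/\pi$.

**Assumption 3.** We have $r_0\ne0$, and for some $Q$ the tails $\tau_n=(\sum_{k\ge n}\langle r_0,e_k\rangle^2)^{1/2}$ satisfy $\tau_n\le Q\tau_{n+1}$ for all $n$.

Our first theorem holds for every target, without Assumption 3.

**Theorem 4 (Learning curves).** *Let $\alpha_n\ge|a_n|$ be positive numbers such that $\alpha_{n+1}/\alpha_n$ is bounded away from $0$ and $\infty$. Put $E_n(s)=R_{n+1}^2+a_n^2e^{-2\eta s}$. Fix $s>0$ and let $t=\lfloor s/\Lambda_n\rfloor$. Then, up to errors $o(\alpha_n^2)$,*

$$\begin{aligned}
&\text{RFT:}&&\|r_t\|^2=E_n(s/\rho)\quad\text{in probability},\\
&\text{SFT:}&&\|r_t\|^2=E_n(s/\chi),\\
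&\text{GFT:}&&E_n(s/\chi)\le\|r_t\|^2\le E_n(\chi s).
\end{aligned}$$

All three teachers descend the same staircase, with plateaus at the heights $R_n$. Stopping times are sensitive near a plateau, so we discard a negligible set of accuracies. A set $\mathcal E$ has *density one* if $|\mathcal E\cap(0,\epsilon)|/\epsilon\to1$ as $\epsilon\to0$. For $R_{n+1}<\epsilon\le R_n$, define

$$N(\epsilon)=\frac1{2\eta\Lambda_n}\log\frac{a_n^2}{\epsilon^2-R_{n+1}^2}.$$

**Theorem 5 (ITD).** *Under Assumption 3, there is a set $\mathcal E$ of density one such that, as $\epsilon\to0$ in $\mathcal E$,*

$$\frac{\mathrm{ITD}_{\rm RFT}}N\to\rho\ \text{ in probability},\qquad \frac{\mathrm{ITD}_{\rm SFT}}N\to\chi,\qquad \chi-o(1)\le\frac{\mathrm{ITD}_{\rm GFT}}N\le\frac1\chi+o(1).$$

*In particular, for uniform sampling and with probability tending to one,*

$$\frac8\pi\Big(1-\frac\eta2\Big)-o(1)\le\frac{\mathrm{ITD}_{\rm RFT}}{\mathrm{ITD}_{\rm GFT}}\le\frac8\pi\Big(1-\frac\eta2\Big)^{-1}+o(1).$$

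So GFT gains nothing over SFT by tracking the learner. The next theorem shows that no sequence improves on SFT by a constant factor at all small accuracies.

**Theorem 6 (Optimality of SFT).** *Under Assumption 3, every infinite sequence of correctly labeled examples, even one chosen with knowledge of $f^0$, $f^*$ and $\eta$, satisfies*

$$\limsup_{\epsilon\to0}\ \mathrm{ITD}(\epsilon)/\mathrm{ITD}_{\rm SFT}(\epsilon)\ge1 .$$

Along GFT, the greedy ratio of Zhang et al. (2023) is $\gamma^t=r_t(X_t)^2/\|r_t\|_\infty^2$, where $X_t$ is uniform on $\mathcal X$. Their bound is stated through $\psi(T)=\sum_{t<T}\gamma^t$.

**Theorem 7 (Arcsine law and greedy ratio).** *Suppose Assumption 3 holds and $\eta\le1$. For GFT, write $x_t=\cos\vartheta_t$ and $T=\mathrm{ITD}_{\rm GFT}(\epsilon)$, with $R_{n+1}<\epsilon\le R_n$. Let $\hat r_t=\operatorname{sgn}(a_n)\,r_t/\|r_t\|_\infty$. The set $\mathcal E$ can be chosen so that, as $\epsilon\to0$ in $\mathcal E$:*

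*(a) $\frac1T\sum_{t<T}\|\hat r_t-\cos\Theta_n\|_\nu^2\le\eta+o(1)$.*

*(b) $\big|\frac1T\sum_{t<T}\cos m\vartheta_t\big|\le\sqrt\eta+o(1)$ for each $m\ge1$.*

*(c) $\big|\mathbb E\psi(T)/T-\frac12\big|\le\pi\sqrt{\eta/2}+o(1)$.*

The arcsine law is the only distribution for which all the moments in (b) vanish. For small $\eta$, the long-run distribution of the greedy examples is therefore nearly independent of the target.

## 5 Examples

**Admissible targets.** Assumption 3 holds whenever $r_0\in\mathcal H$ has $|\langle r_0,e_k\rangle|\asymp k^{-\beta}\lambda^k$ with $0<\lambda\le1$. It also holds for a Gaussian bump $r_0=e^{-cx^2}$ with $0<c<4b$ and $c\ne2b$, whose nonzero coefficients are $\langle r_0,e_{2k}\rangle=\big(\frac{2b-c}{4b}\big)^k\binom{2k}k^{1/2}$. It excludes $r_0=K_y$, for which GFT repeats $y$ and converges geometrically.

**Numerical values.** The table evaluates the gains over uniform RFT given by Theorem 5. These are values of the formulas, not simulations. The regression experiments of Zhang et al. (2023) mostly use $\eta=0.02$ in our normalization.

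| Teacher | Gain | At $\eta=0.02$ |
|---|---|---|
| RFT with arcsine sampling | $4/\pi$ | $1.27$ |
| GFT | $8\chi/\pi$ to $8/(\pi\chi)$ | $2.52$ to $2.57$ |
| SFT | $8/(\pi\chi)$ | $2.57$ |

At this rate, Theorem 7(c) bounds the mean greedy ratio by $0.82$, so $\gamma^t$ does not tend to $1$.

## 6 Concluding Remarks

For a Gaussian kernel learner on an interval, greed is worth a constant factor, and a fixed sweep obtains at least that factor without feedback. The constants for RFT and SFT are exact. For GFT we only locate the constant in an interval that shrinks to a point as $\eta\to0$, and its value at fixed $\eta$ remains open.

The results are asymptotic in the degree $n$, which must be large compared with $b$ and grows like $\log t/\log\log t$. They do not exclude large early gains with narrow kernels. Theorem 6 does not cover teachers that design a separate sequence for each accuracy. Higher dimensions need new ideas, since the modes there are no longer separated in time.

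# Appendix

## A Detailed Proofs

Limits are taken as $n\to\infty$. We often use $d_{k+i}\le d_kd_i$, $d_{n+1}/d_n\asymp n^{-1/2}$, and $\sum_iC^id_i<\infty$ for every $C$.

We also use Szegő (1975, Theorem 12.7.1): if $\varpi\ge0$ and $\log\varpi$ are $\nu$-integrable, the minimum of $\int P^2\varpi\,d\nu$ over monic $P$ of degree $n$ is $(2+o(1))4^{-n}\exp\int\log\varpi\,d\nu$. Taking $\varpi=w^2p$ and using $\int\log w^2d\nu=-2b$ gives

$$\min_{q\in\mathcal V_{n-1}}\|g_n+q\|_\mu^2\sim\Lambda_n/\rho .\tag{1}$$

### Proof of Lemma 1

For $2j\le k$, let

$$\varrho_{kj}=\frac{k!\,(k-2j)!}{(k-j)!^2}=\prod_{i=1}^j\frac{k-j+i}{k-2j+i}\in[1,4^j].$$

For fixed $j$, this tends to $1$ as $k\to\infty$. The standard expansions between monomials and Chebyshev polynomials read, for $k\ge1$,

$$e_k=\sum_{2j\le k}\frac{b^j}{j!}\varrho_{kj}^{1/2}g_{k-2j},\qquad g_k=\sum_{2j\le k}\frac{(-b)^j}{j!}\frac k{k-j}\varrho_{kj}^{-1/2}e_{k-2j},\tag{2}$$

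and $e_0=g_0$. Both coefficient arrays are bounded by $(2b)^j/j!$, so they define bounded, mutually inverse operators on $\ell_2$. Hence $(g_k)$ is a Riesz basis. Each $W_{n+1}$ has codimension one in $W_n$, and $\bigcap W_n=\{0\}$, so $(\phi_n)$ is an orthonormal basis.

(a) The bound on $W_n$ follows from $\|g_k\|_\infty\le2d_k$ and Cauchy–Schwarz.

Next, $\langle g_n,\phi_n\rangle=\operatorname{dist}(g_n,W_{n+1})$. Write $e^{b(z-1/z)}=\sum_lJ_lz^l$. This function has modulus one on $|z|=1$, so $\sum J_l^2=1$. Let $(g_k^*)$ be the dual basis, and consider

$$\sum_{j\ge0}\frac{b^j}{j!}g_{n+2j}\qquad\text{and}\qquad\sum_{2j\le n}\frac{(-b)^j}{j!}g^*_{n-2j}.$$

By (2) and dominated convergence, the coordinates of each vector along $(e_{n+2l})_l$ converge to $(J_l)$ in $\ell_1$. Both norms therefore tend to $1$. The first vector lies in $g_n+W_{n+1}$. The second is orthogonal to $W_{n+1}$ and has inner product $1$ with $g_n$. Thus the distance tends to $1$.

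Finally, $\phi_n-g_n/\langle g_n,\phi_n\rangle$ is a bounded element of $W_{n+1}$, which gives $\|\phi_n-g_n\|_\infty=o(d_n)$.

(b) Put

$$v_n=\phi_n+\sum_{1\le j<n/2}\frac{b^j}{j!}\frac{d_n}{d_{n-2j}}g_{n-2j}.$$

The sum has norm $O(d_n/d_{n-1})$. Since $w=e^{-b-b\cos2\theta}$, part (a) gives

$$v_n=2d_nw\operatorname{Re}\big(e^{in\theta}\exp(be^{-2i\theta})\big)+o(d_n)=2e^{-b}d_n\cos\Theta_n+o(d_n).\qquad\blacksquare$$

### A quadrature rule

For $n>2b$, define $\theta_j$ by $\Theta_n(\theta_j)=j\pi$. Put $y_j=\cos\theta_j$ and $\omega_j=1/(2\Theta_n'(\theta_j))=(1+O(1/n))/(2n)$. Note that $y_{2n-j}=y_j$. Let

$$S_m(f)=\sum_{j=0}^{2n-1}(-1)^j\omega_j\cos(m\theta_j)f(y_j).$$

**Lemma 8.** *Let $f=\sum_{k\le n}c_kg_k$, $P_m=c_{n-m}d_{n-m}$ and $P^*=\max_{m\le n}|P_m|$. For large $n$:*

*(a) $S_0(f)=\sqrt{\Lambda_n}\,c_n+O(2^{-n}P^*)$, and $|P_m|\le C\max_{i\le m}|S_i(f)|+C2^{-n}P^*$ for $m\le n$. In particular, $P^*\le C\max_j|f(y_j)|$.*

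*(b) $\int f\cos\Theta_n\,d\nu=\frac12\sqrt{\Lambda_n}\,c_n$, and $\sum_{j<2n}\omega_jf(y_j)^2=\|f\|_\nu^2+\frac12\Lambda_nc_n^2+O(4^{-n}P^{*2})$.*

*Proof.* For smooth $2\pi$-periodic $\Phi$, the aliasing formula for the trapezoidal rule in the variable $\Theta_n/n$ gives

$$\sum_{j<2n}\omega_j\Phi(\theta_j)=\sum_{k\in\mathbb Z}\frac1{2\pi}\int_0^{2\pi}\Phi\,e^{2ik\Theta_n}d\theta .\tag{3}$$

With $z=e^{i\theta}$, we have

$$e^{2i\Theta_n}=B(z):=z^{2n}e^{-b(z^2-z^{-2})},\qquad fe^{i\Theta_n}=F(z):=e^{-b-bz^2}P(z),$$

where $P$ is the polynomial with coefficients $P_0,\dots,P_{n-1},P_n,P_{n-1},\dots,P_0$. So $F$ is entire with real coefficients, and $F(0)=\frac12\sqrt{\Lambda_n}\,c_n$. On $|z|=1/2$ we have $|F|\le CP^*$ and $|B|\le C4^{-n}$.

Apply (3) to $\Phi=fe^{i\Theta_n}\cos m\theta$ and pair the conjugate terms $k$ and $-1-k$. Writing $[z^m]$ for Laurent coefficients, Cauchy's estimate on $|z|=1/2$ gives

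$$S_m(f)=\sum_{k\ge0}\big([z^m]+[z^{-m}]\big)(FB^k)=(1+\mathbf 1_{m=0})[z^m]F+O(2^{-n}P^*).$$

Since $P=e^{b+bz^2}F$ and $e^{bz^2}$ has summable coefficients, (a) follows.

The first identity in (b) is the mean value property of $F$. For the second, (3) with $\Phi=f^2$ gives $\|f\|_\nu^2+2\sum_{k\ge0}[z^0](F^2B^k)$. The terms $k\ge1$ are again bounded on $|z|=1/2$. $\blacksquare$

### One stage of teaching

For every teacher, *stage $n$* is the interval $[t_n,t_{n+1}]$. We write $\Lambda=\Lambda_n$. Since $t_{n+1}\sim1/(d_nd_{n+1})$, we have $\Lambda t_n\to0$ and $\Lambda t_{n+1}\to\infty$. Put

$$h_n=\sum_{k>n}a_k\phi_k,\qquad D_n=\|r_{t_n}-h_{n-1}\|,\qquad Z_n=\sum_{t<t_n}|\ell_t|,$$

and let $\Delta_n=D_n+d_nZ_n$ and $M=\alpha_n+\Delta_n$.

Within stage $n$, let $u_t=r_t-h_n$. Then $\|u_{t_n}-a_n\phi_n\|=D_n$ and $\|u_{t_{n+1}}\|=D_{n+1}$. The estimates in Lemmas 9 and 10 are uniform over the stage and over trajectories.

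**Lemma 9.** *For any teaching sequence, in stage $n$:*

*(a) $\|h_n\|_\infty=O(d_{n+1}M)$, $\|u_t\|=O(M)$ and $\sum_{t_n\le t<t_{n+1}}\ell_t^2=O(M^2)$. For $t\le t'$,*

$$\|u_t\|^2-\|u_{t'}\|^2=2\eta\chi\sum_{t\le s<t'}\ell_s^2+o(M^2).$$

*(b) The projection of $u_t$ onto $W_{n+1}$ has norm $o(M)$, and $\|r_t\|^2=R_{n+1}^2+\|u_t\|^2+o(M^2)$.*

*(c) If $D_{n+1}=o(M)$, then $\Delta_n=o(\alpha_n)$. The same implication holds in mean square.*

*Proof.* By Lemma 1(a), $\|h_n\|_\infty\le C\sum_{i\ge0}\alpha_{n+1+i}d_{n+1}d_i\le C\alpha_nd_{n+1}$. Hence $t_{n+1}\|h_n\|_\infty^2=o(M^2)$. Expanding one step gives

$$\|u_t\|^2-\|u_{t+1}\|^2=2\eta\chi\ell_t^2-2\eta\ell_th_n(x_t)\ge\eta\chi\ell_t^2-\frac\eta\chi\|h_n\|_\infty^2 .\tag{4}$$

Summing the inequality bounds $\|u_t\|$ and $\sum\ell_t^2$. Summing the identity and applying Cauchy–Schwarz completes (a). It follows that

$$d_{n+1}Z_{n+1}\le d_{n+1}Z_n+Cd_{n+1}\sqrt{t_{n+1}}\,M=o(M).$$

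The vectors $u_t$ and $r_t-r_0=-\eta\sum_{s<t}\ell_sK_{x_s}$ have the same projection onto $W_{n+1}$. By Lemma 1(a), the projection of each $K_x$ has norm at most $Cd_{n+1}$. Also $|\langle u_t,h_n\rangle|\le\eta Z_{n+1}\|h_n\|_\infty=o(M^2)$. This proves (b).

In (c), we get $\Delta_{n+1}/\alpha_{n+1}\le o(1)(1+\Delta_n/\alpha_n)$, which forces $\Delta_n/\alpha_n\to0$. The same argument applies to root mean squares. $\blacksquare$

Split the stage into blocks of length $L$. For a block starting at $t$, define $\zeta_t$ and $\kappa$ as follows.

| Teacher | $L$ | $\zeta_t^2$ | $\kappa$ |
|---|---|---|---|
| RFT | $1$ | $\int r_t^2\,d\mu$ | $1/\rho$ |
| GFT | $1$ | $\ell_t^2$ | $1$ |
| SFT | $2n$ | $L^{-1}\sum_{j<L}\ell_{t+j}^2$ | $\chi^{-2}$ |

Put $\bar\zeta_t=\zeta_t+d_nM$. Using the Riesz basis, write $u_t=q_t+c_tg_n+u_t'$ with $q_t\in\mathcal V_{n-1}$ and $u'_t\in W_{n+1}$. By Lemmas 1(a) and 9(a), $c_t=O(M)$ and

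$$\|r_t-q_t-c_tg_n\|_\infty=o(d_nM).\tag{5}$$

**Lemma 10.** *For the three teachers, at the start of each block,*

$$\|q_t\|=o(\bar\zeta_t/d_n),\qquad\sqrt{\kappa\Lambda}\,|c_t|\le\zeta_t+o(\bar\zeta_t).\tag{6}$$

*Consequently, if $\|v-\phi_n\|\to0$ and $A_t=\langle u_t,v\rangle$, then*

$$A_t=c_t+o(\bar\zeta_t/d_n),\qquad\Lambda(\|u_t\|^2-A_t^2)=o(\bar\zeta_t^2),\qquad\kappa\Lambda\|u_t\|^2\le\zeta_t^2+o(\bar\zeta_t^2).\tag{7}$$

*Proof.* Lemmas 1(a) and 9(b) give $\|u_t-c_t\phi_n\|\le\|q_t\|+o(M)$, so (7) follows from (6). To prove (6), let $f=q_t+c_tg_n$, with $P_m$ as in Lemma 8. Note that $\|q_t\|\le C\sum_{m\ge1}|P_m|/d_{n-m}$.

*RFT.* By (5), $\|f\|_\mu\le\zeta_t+o(\bar\zeta_t)$, so (1) gives the bound on $c_t$. The minima in (1) are all positive. Hence, in every degree $k$, the top term of a function in $\mathcal V_k$ satisfies $d_k|c_k|\le C\|\sum_{i\le k}c_ig_i\|_\mu$. Removing top terms one at a time yields $|P_m|\le C^{m+1}\bar\zeta_t$. Therefore $\|q_t\|=O(\bar\zeta_t/d_{n-1})$.

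*GFT.* Here $\|f\|_\infty\le\zeta_t+o(\bar\zeta_t)$. Lemma 8(a) gives $P^*=O(\bar\zeta_t)$ and the bound on $c_t$. Again $\|q_t\|=O(\bar\zeta_t/d_{n-1})$.

*SFT.* Write $\ell_j$ for $\ell_{t+j}$. The update rule gives

$$r_t(y_j)=\ell_j+\eta\sum_{i<j}\ell_iK(y_i,y_j),\qquad0\le j<2n.\tag{8}$$

So $|r_t(y_j)|\le Cn\zeta_t$, and Lemma 8(a) gives $P^*=O(n\bar\zeta_t)$. We now remove the factor $n$ for $m\in\{0,1,2\}$.

Let $\sigma_j=(-1)^j\omega_j\cos m\theta_j$. For fixed $i$, the sequence $\Gamma_j=(-1)^j\sigma_jK(y_i,y_j)$ has first differences $O(n^{-2})$ and second differences $O(n^{-3})$. Pairing consecutive terms shows that

$$(-1)^i\Gamma_i+2\sum_{i<j<2n}(-1)^j\Gamma_j+\Gamma_{2n}=\sum_{j=i}^{2n-1}(-1)^j(\Gamma_j-\Gamma_{j+1})=O(n^{-2}).$$

Since $K(y_i,y_i)=1$ and $|y_{2n}-y_1|=O(1/n)$, this means

$$\sum_{i<j<2n}\sigma_jK(y_i,y_j)=-\tfrac12\sigma_i-\tfrac12\sigma_0K(y_i,y_1)+O(n^{-2}).$$

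Multiplying (8) by $\sigma_j$ and summing, we obtain

$$S_m(r_t)=\chi\sum_{j<2n}\sigma_j\ell_j-\tfrac12\sigma_0\,(r_t-r_{t+2n})(y_1)+O(\zeta_t/n).$$

Now $r_t(y_1)=\ell_1+\eta\ell_0K(y_0,y_1)$. Because $y_1=y_{2n-1}$, also $r_{t+2n}(y_1)=(1-\eta)\ell_{2n-1}$. Each $|\ell_j|$ is at most $\sqrt{2n}\,\zeta_t$, so the middle term is $O(\zeta_t/\sqrt n)$.

Thus $|S_m(f)|\le\chi\zeta_t+o(\bar\zeta_t)$ for $m\le2$. Lemma 8(a) gives the bound on $c_t$, together with $P_1,P_2=O(\bar\zeta_t)$. Finally,

$$\|q_t\|\le C\bar\zeta_t\,(1/d_{n-1}+n/d_{n-3})=O(n^{-1/2}\bar\zeta_t/d_n).\qquad\blacksquare$$

### Proof of Theorem 4

We use the following observation three times. Fix $\beta>0$ and suppose $U_{t_n}=O(M^2)$. Then, over the block endpoints of the stage,

$$U_{t+L}\le(1-\beta L\Lambda)U_t+o(L\bar\zeta_t^2)\quad\Longrightarrow\quad U_t\le e^{-\beta\Lambda t}U_{t_n}+o(M^2).\tag{9}$$

To see this, unroll the recursion and use $\sum L\zeta_t^2=O(M^2)$, $\sum_i(1-\beta L\Lambda)^iLd_n^2=O(1)$, $L\Lambda\to0$ and $\Lambda t_n\to0$. For RFT, one-step relations hold in conditional expectation $\mathbb E_t$, and the conclusion holds in expectation, since $\mathbb E_t\ell_t^2=\zeta_t^2$.

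**Upper bounds.** Identity (4) gives

$$\|u_t\|^2-\|u_{t+L}\|^2=2\eta\chi L\zeta_t^2+o(L\bar\zeta_t^2).\tag{10}$$

By (7) and (9),

$$\|u_t\|^2\le e^{-2\eta\chi\kappa\Lambda t}\|u_{t_n}\|^2+o(M^2).$$

At $t=t_{n+1}$ this says $D_{n+1}=o(M)$. By Lemma 9(c), for all three teachers (in mean square for RFT),

$$M=\alpha_n+o(\alpha_n),\qquad\|u_{t_n}-a_n\phi_n\|=o(\alpha_n).\tag{11}$$

Lemma 9(b) now gives the upper bounds for GFT, where $\chi\kappa=\chi$, and for SFT, where $\chi\kappa=1/\chi$.

**Lower bounds for GFT and SFT.** Take $v=v_n$ in (7) and let $G_t=2A_t^2-\|u_t\|^2$. We have $|A_t-A_{t+L}|\le\eta L\zeta_t\|v_n\|_\infty$, so

$$A_t^2-A_{t+L}^2\le2\eta L\zeta_t\|v_n\|_\infty|A_t|\le\eta\chi L\zeta_t^2+\frac\eta\chi L\|v_n\|_\infty^2A_t^2 .$$

Combining this with (10), (7) and $\|v_n\|_\infty^2\sim\Lambda$ gives

$$G_t-G_{t+L}\le\frac{2\eta}\chi L\Lambda G_t+o(L\bar\zeta_t^2).$$

Applying (9) to $-G_t$ and using (11), we get

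$$G_t\ge a_n^2e^{-2\eta\Lambda t/\chi}-o(\alpha_n^2).\tag{12}$$

Since $G_t\le\|u_t\|^2+o(\alpha_n^2)$, the lower bounds follow. Monotonicity of $\|r_t\|$ extends all the bounds from block endpoints to other times.

**The exact rate of RFT.** Let $q$ be the minimizer in (1). The term-by-term argument in Lemma 10 gives $\|q\|=O(d_n/d_{n-1})$, so we may take $v=\phi_n+q$ in (7).

We have $\|v\|_\infty\to0$ and $\|v-(g_n+q)\|_\infty=o(d_n)$. Moreover, $g_n+q$ is orthogonal to $\mathcal V_{n-1}$ in $L_2(\mu)$. Hence (1), (5) and (7) give

$$\mathbb E_t[A_t-A_{t+1}]=\eta\int r_tv\,d\mu=\frac{\eta\Lambda}\rho A_t+o(d_n\bar\zeta_t),\qquad\mathbb E_t(A_t-A_{t+1})^2=o(\zeta_t^2).$$

Let $Y_t=A_t-(1-\eta\Lambda/\rho)^{t-t_n}A_{t_n}$, which is $O(M)$. Then

$$\mathbb E_tY_{t+1}^2\le(1-2\eta\Lambda/\rho)Y_t^2+o(\bar\zeta_t^2).$$

By (9) and (11), $A_t=a_ne^{-\eta\Lambda t/\rho}+o(\alpha_n)$ in mean square, uniformly over the stage.

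Fix $\delta>0$. By Lemma 9(a), every interval of length $\delta/\Lambda$ in the stage contains a deterministic time $t'$ with $\mathbb E\zeta_{t'}^2=O(\Lambda\alpha_n^2/\delta)$. At such a time, (7) and Lemma 9(b) give $\|r_{t'}\|^2=E_n(\Lambda t'/\rho)+o(\alpha_n^2)$ in probability. Choose such times on both sides of $t$, use monotonicity, and let $\delta\to0$. $\blacksquare$

### Proof of Theorem 5

We first show that $R_n\asymp\tau_n$. The family $(g_k)_{k\ge n}$ is a Riesz basis of $W_n$ with uniform constants, so $R_n^2\asymp\sum_{k\ge n}\langle r_0,g_k\rangle^2$. Reading negative indices as $0$, (2) and Minkowski's inequality give

$$R_n\le C\sum_j\frac{(2b)^j}{j!}\tau_{n-2j},\qquad\tau_n\le C\sum_j\frac{(2b)^j}{j!}R_{n-2j}.$$

By Assumption 3, the first bound gives $R_n\le C\tau_n$. For a large fixed $J$, the terms $j>J$ in the second bound then contribute at most $\tau_n/2$. Hence $\tau_n\le CR_{n-2J}$, and $\tau_n\le Q^{2J}\tau_{n+2J}\le CR_n$.

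In particular, $R_{n-j}\le CQ^jR_n$. Choose $\alpha_n^2=\sum_k(2Q)^{-2|n-k|}a_k^2$. This sequence is admissible in Theorem 4, and

$$\sum_{k\ge n}\alpha_k^2\le CR_n^2+C\sum_{j=1}^n(2Q)^{-2j}R_{n-j}^2\le CR_n^2 .\tag{13}$$

Let $\mathcal E_\delta$ be the set of $\epsilon$ such that, for some $n$,

$$R_{n+1}^2+\delta\alpha_n^2\le\epsilon^2\le R_n^2-\delta\alpha_n^2 .$$

On this set, $a_n^2\ge2\delta\alpha_n^2$, and $\Lambda_nN(\epsilon)$ stays in a compact subset of $(0,\infty)$. Along any sequence $\epsilon\to0$ in $\mathcal E_\delta$, pass to a subsequence on which $\Lambda_nN(\epsilon)$ converges. Apply Theorem 4 at fixed values of $s$ just below and just above the claimed stopping times. Since $\|r_t\|$ is monotone, all three assertions follow on $\mathcal E_\delta$.

Now let $R_{n+1}<\epsilon_0\le R_n$. By (13), the squares of the points of $(0,\epsilon_0]\setminus\mathcal E_\delta$ form a set of measure at most $2\delta\sum_{k\ge n}\alpha_k^2\le C\delta\epsilon_0^2$. So $(0,\epsilon_0]\setminus\mathcal E_\delta$ has measure at most $C\sqrt\delta\,\epsilon_0$.

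The sets $\mathcal E_\delta$ grow as $\delta$ decreases. Hence $\mathcal E=\bigcup_i\mathcal E_{1/i}\cap(\epsilon_{i+1},\epsilon_i]$ has density one for any $\epsilon_i\downarrow0$. The assertions hold on it if the $\epsilon_i$ decrease fast enough. $\blacksquare$

### Proof of Theorem 6

Suppose the upper limit is below $1$. Then $\|r_t\|\le\|r_t^{\rm SFT}\|$ for all large $t$. With $\alpha_n$ as above, this gives $\|r_{t_{n+1}}\|^2\le R_{n+1}^2+o(\alpha_n^2)$. Lemma 9(b) yields $D_{n+1}=o(M)$, so (11) holds for the given sequence.

By (13), there is $c>0$ with $a_n^2\ge c\alpha_n^2$ for infinitely many $n$. Fix $\lambda\in(0,1)$, and for these $n$ let $\epsilon^2=R_{n+1}^2+\lambda^2a_n^2$. These accuracies lie in a fixed $\mathcal E_\delta$, so

$$\Lambda\cdot\mathrm{ITD}_{\rm SFT}(\epsilon)\to(\chi/\eta)\log(1/\lambda).$$

Let $T=\mathrm{ITD}(\epsilon)$. We have $T>t_n$ by (11) and Lemma 9(b), and $T\le\mathrm{ITD}_{\rm SFT}(\epsilon)$, so $T$ lies in stage $n$. Write $\|u_T\|=\lambda'|a_n|$. By Lemma 9(b), $\lambda'\le\lambda+o(1)$. Cauchy–Schwarz and Lemma 9(a) give

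$$(1-\lambda'-o(1))^2a_n^2\le\langle u_{t_n}-u_T,v_n\rangle^2\le\eta^2\|v_n\|_\infty^2\,T\cdot\frac{(1-\lambda'^2+o(1))\,a_n^2}{2\eta\chi}.$$

Therefore $\Lambda T\ge\frac{2\chi}\eta\frac{1-\lambda}{1+\lambda}-o(1)$. The upper limit in the theorem is thus at least $\frac{2(1-\lambda)}{(1+\lambda)\log(1/\lambda)}$. This tends to $1$ as $\lambda\to1$, a contradiction. $\blacksquare$

### Proof of Theorem 7

As in Theorem 5, it suffices to work on a fixed $\mathcal E_\delta$. There $|a_n|\asymp\alpha_n$, $\Lambda T\asymp1$ and $t_n=o(T)$. We write $\operatorname{Av}$ for the average over $t_n\le t<T$.

Let $A_t=\langle u_t,v_n\rangle$. By (12) and Lemma 9(a), on $[t_n,T]$ we have

$$|A_t|\asymp\alpha_n,\qquad|A_t-A_{t'}|\le C\alpha_n\sqrt{\Lambda|t-t'|}.\tag{14}$$

In particular, $A_t$ keeps the sign of $a_n$. Put $\xi_t=\ell_t/(\sqrt\Lambda A_t)$. By (7) and Lemma 9(a), $|\xi_t|\ge1-o(1)$ and $\operatorname{Av}\xi_t^2=O(1)$.

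We claim that $\|u_t\|^2=A_t^2+o(\alpha_n^2)$ uniformly on $[t_n,T]$. The lower bound holds because $\|v_n\|\to1$. For the upper bound, fix $\beta>0$. Within distance $\beta/\Lambda$ before $t$, there is a time $t'$ that either equals $t_n$ or has $\ell_{t'}^2=O(\Lambda\alpha_n^2/\beta)$. By Lemma 9(a), (7), (11) and (14),

$$\|u_t\|^2\le\|u_{t'}\|^2+o(\alpha_n^2)=A_{t'}^2+o(\alpha_n^2)\le A_t^2+(C\sqrt\beta+o(1))\alpha_n^2 .$$

Letting $\beta\to0$ proves the claim.

Next, $A_s^2-A_{s+1}^2=2\eta A_s\ell_sv_n(x_s)+o(\ell_s^2)$. Summing and comparing with Lemma 9(a) gives, uniformly in $t\le T$,

$$\sum_{t_n\le s<t}\big(\chi\ell_s^2-\sqrt\Lambda\,A_s\ell_s\cos\Theta_n(\vartheta_s)\big)=o(\alpha_n^2).\tag{15}$$

For fixed $m\ge1$, we have $\eta\sum_{t_n\le s<t}\ell_sv_{n-m}(x_s)=\langle u_{t_n}-u_t,v_{n-m}\rangle=O(\alpha_n)$. Also $\Lambda/\Lambda_{n-m}\to0$ and $\sqrt\Lambda\sum_{t_n\le s<T}|\ell_s|=O(\alpha_n)$. Lemma 1(b) therefore gives

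$$\sum_{t_n\le s<t}\sqrt\Lambda\,\ell_s\cos\Theta_{n-m}(\vartheta_s)=o(\alpha_n).\tag{16}$$

Divide the summands of (15) by $A_s^2$ and those of (16) by $A_s$. The resulting sums are $o(1)$. Indeed, by (14), freezing $A_s$ on intervals of length $\beta/\Lambda$ changes them by $O(\sqrt\beta)$, and each frozen sum is $o(1)$. Hence

$$\operatorname{Av}\xi_t\cos\Theta_n(\vartheta_t)=\chi\operatorname{Av}\xi_t^2+o(1),\qquad\operatorname{Av}\xi_t\cos\Theta_{n-m}(\vartheta_t)=o(1).\tag{17}$$

(a) By (17) and Cauchy–Schwarz, $\operatorname{Av}\xi_t^2\le\chi^{-2}+o(1)$. Jensen's inequality then gives $\operatorname{Av}|\xi_t|^{-1}\ge\chi-o(1)$.

Apply Lemma 8 to $f=\operatorname{sgn}(a_n)(q_t+c_tg_n)/|\ell_t|$. By (5), $\|f-\hat r_t\|_\infty=o(1)$. By (7), its $g_n$-coefficient times $\sqrt\Lambda$ equals $|\xi_t|^{-1}+o(1)$. Consequently

$$\|\hat r_t\|_\nu^2\le1-\tfrac12\xi_t^{-2}+o(1),\qquad\int\hat r_t\cos\Theta_n\,d\nu=\tfrac12|\xi_t|^{-1}+o(1).$$

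Since $\|\cos\Theta_n\|_\nu^2\to\frac12$,

$$\|\hat r_t-\cos\Theta_n\|_\nu^2\le\tfrac32-|\xi_t|^{-1}-\tfrac12\xi_t^{-2}+o(1)\le2(1-|\xi_t|^{-1})+o(1).$$

The average is at most $2(1-\chi)+o(1)=\eta+o(1)$.

(b) By (17), $\eta\le1$ and $|\xi_t|\ge1-o(1)$,

$$\operatorname{Av}\big|1-\xi_te^{i\Theta_n(\vartheta_t)}\big|^2=1-(1-\eta)\operatorname{Av}\xi_t^2+o(1)\le\eta+o(1).$$

Since $\Theta_n(\theta)-m\theta=\Theta_{n-m}(\theta)$, the second part of (17) gives

$$\operatorname{Av}\cos m\vartheta_t=\operatorname{Re}\operatorname{Av}\big(1-\xi_te^{i\Theta_n(\vartheta_t)}\big)e^{-im\vartheta_t}+o(1).$$

Cauchy–Schwarz proves (b).

(c) For uniform $\mu$, we have $\mathbb E\gamma^t=\|\hat r_t\|_\mu^2$ and $\|p\|_\nu=\pi/(2\sqrt2)$. Also $\|\cos\Theta_n\|_\mu^2\to\frac12$ by the Riemann–Lebesgue lemma. Both $\hat r_t$ and $\cos\Theta_n$ are bounded by $1$, so

$$\big|\|\hat r_t\|_\mu^2-\|\cos\Theta_n\|_\mu^2\big|\le2\|p\|_\nu\,\|\hat r_t-\cos\Theta_n\|_\nu .$$

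Averaging and applying (a) proves (c). $\blacksquare$
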